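\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\unif}{\textsf{Unif}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}

\title{Tight tail inequalities for unimodal discrete random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

Let $X$ be an integer-valued random variable with unimodal density and finite variance. For every integer $a \geq 2$ with $\var(X) \leq a(a+1)/3$,
\[
\prob(|X - \mean[X]| \geq a) \leq \frac{4\,\var(X)}{(3a-1)(3a-2)},
\]
and equality is possible at each such variance. This is one case of an explicit formula for the largest value of the left side, valid for every integer $a \geq 1$ and every variance. The formula comes from a tight bound, in terms of the mean and variance, on the probability of falling outside a possibly asymmetric interval around the mean. The mode is not assumed known. A limit of this bound solves the same problem for unimodal laws on the real line. The tight form of Markov's inequality for unimodal laws on the nonnegative integers is also found.

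\section{Introduction}

Chebyshev's inequality can be strengthened when the distribution has a single peak. On the real line this goes back to Gauss for deviations from the mode, and to Vysochanskii and Petunin (1980) for deviations from the mean. See (Pukelsheim 1994) for an account. Those inequalities do not apply to laws on the integers, for which Huber (2021) gave Markov and Chebyshev type bounds. This paper finds the best possible bounds of both types.

An integer-valued $X$ is \emph{unimodal with mode $i$} if $\prob(X = x)$ is nondecreasing for $x \leq i$ and nonincreasing for $x \geq i$. A real $X$ is \emph{unimodal on the line} if its distribution function is convex to the left of some point and concave to the right of it. An atom at that point is allowed.

\subsection{A sample problem}

\begin{quote}
An integer-valued $X$ is unimodal and has variance $1$. How large can $\prob(|X - \mean[X]| \geq 3)$ be?
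\end{quote}

Chebyshev's inequality gives $1/9$. On the line the answer would be $4/81 = 0.0493\ldots$, by the next result. Vysochanskii and Petunin proved it for $z \geq \sqrt{8/3}$. The full range is due to Grechuk and Zabarankin (2026, Theorem 1.1), who credit the statement to a note of Bottomley.

\begin{lemma}\label{lem:gz}
Let $X$ be unimodal on the line with variance $\sigma^2 \in (0,\infty)$, and let $z_* = 1.385\ldots$ be the largest root of $7z^6 - 14z^4 - z^2 + 4$. The following bound is tight:
\[
\prob(|X - \mean[X]| \geq z\sigma) \leq
\begin{cases}
1 - 16z^4/[9(1+z^2)^2], & 0 < z \leq z_*,\\
4/(9z^2), & z \geq z_*.
\end{cases}
\]
\end{lemma}

The tight one-sided bound on the line is in (Mercadier and Strobel 2021). For asymmetric intervals, Ion, Klaassen, and van den Heuvel (2022) found the tight bound when both endpoints are at least $\sqrt{3}\,\sigma$ from the mean, and in part of the range down to $\sqrt{5/3}\,\sigma$.

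On the integers, $4/81$ is wrong. Put probability $1/28$ on each of $\pm 1, \pm 2, \pm 3$ and the rest on $0$. The variance is $1$, and the tail probability is $1/14 = 0.0714\ldots$.

When the mode and a finite support are given, discrete problems of this kind are linear programs (Subasi, Subasi, and Pr\'ekopa 2009). The closest work to the present paper is (Huber 2021), which proves the following.

\begin{lemma}\label{lem:huber}
If $X$ has a nonincreasing density on $\{0,1,2,\ldots\}$ and $a \geq 1$ is an integer, then $\prob(X \geq a) \leq \mean[X]/(2a-1)$.
\end{lemma}

For unimodal integer-valued $X$, the abstract of that paper and the proof of its Theorem 3 give
\begin{equation}\label{eq:huber}
\prob(|X - \mean[X]| \geq a) \leq \frac{\var(X) + 1/12}{2(a - 1/2)^2}.
\end{equation}
(The statement of that theorem has $2a-1$ as the denominator, which makes it a consequence of Chebyshev's inequality.) The method is to add an independent $\unif([-1/2,1/2])$ variable to $X$. In the sample problem \eqref{eq:huber} gives $0.0866\ldots$, and the same method combined with Lemma~\ref{lem:gz} gives $0.0770\ldots$. Neither reaches $1/14$.

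In addition, \eqref{eq:huber} can fail when $a$ is close to the standard deviation. Put probability $26/91$ on $0$ and $5/91$ on each of $1,\ldots,13$. The mean is $5$ and the variance is $20$. For $a = 5$ the left side of \eqref{eq:huber} is $46/91 > 1/2$, while the right side is $241/486 < 1/2$.

Three questions remain.
\begin{enumerate}
\item What is the tight bound on the integers, for symmetric and for asymmetric intervals?
\item What becomes of Lemma~\ref{lem:huber} when the density is only unimodal?
\item What is the tight bound on the line for the remaining asymmetric intervals?
\end{enumerate}

The answer to the first needs some constants. For integers $m \geq 1$ and $r \geq 2$, let
\[
d_m = \max\{1, \lfloor m/2 \rfloor\}, \qquad
\pi_r = \frac{2d_{\lfloor r/2 \rfloor}}{r - 1 + 2d_{\lfloor r/2 \rfloor}},
\]
and set
\[
\lambda_2 = 1, \qquad
\lambda_{2m} = \frac{(3m-1)(3m-2)}{4} \quad (m \geq 2), \qquad
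\lambda_{2m+1} = \left\lceil \frac{9m^2}{4} \right\rceil - 1 \quad (m \geq 1).
\]
Let $\psi_r$ be the greatest convex function on $[1,\infty)$ with
\[
\psi_r(n) \leq c_n := \frac{2\min\{n, r-1\}}{n(n+1)}, \qquad n = 1,2,\ldots.
\]
Its graph is the lower convex hull of the points $(n,c_n)$. Lemma~\ref{lem:edge} shows that it passes through every point with $n \geq 9r/8$, so finding it is a finite computation.

Take any open interval with integer endpoints that contains the mean and at least one integer. After a translation and possibly a reflection, the interval is $(0,r)$ with $r \geq 2$, and the mean lies in $(0,r/2]$.

\begin{thm}\label{thm:main}
Let $r \geq 2$ be an integer, and let $X$ be integer-valued and unimodal, with mean $\mu \in (0,r/2]$ and variance $v < \infty$. Put
\[
\nu = \frac{3(\mu + v/\mu) - 1}{2}, \qquad
H = 1 - \mu\,\psi_r(\nu), \qquad
G_k = \frac{v + (\mu - \lfloor k/2 \rfloor)(\mu - \lceil k/2 \rceil)}{\lambda_k},
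\]
and
\[
G = \begin{cases}
\min\{G_k : 2 \leq k \leq r,\ \lfloor k/2 \rfloor \leq \nu + 1\}, & \nu < r-1,\\
\min\{G_r, \pi_r\}, & \nu \geq r-1.
\end{cases}
\]
Then
\[
\prob(X \leq 0 \text{ or } X \geq r) \leq \max\{G, H\}.
\]
Equality is attained for every $\mu \in (0,r/2]$ and every variance possible for that mean, that is, every $v \geq (\mu - \lfloor \mu \rfloor)(\lceil \mu \rceil - \mu)$.
\end{thm}

Taking $r$ large gives the tight one-sided bound, as shown at the end of Section~\ref{sec:main}. Maximizing over the mean gives the tight replacement for \eqref{eq:huber}.

\begin{thm}\label{thm:cheb}
Let $X$ be integer-valued and unimodal with variance $v < \infty$, and let $a \geq 1$ be an integer. Then
\[
\prob(|X - \mean[X]| \geq a) \leq
\max\left\{ \min\left\{\frac{v}{\lambda_{2a}}, \pi_{2a}\right\},\
1 - a\,\psi_{2a}\!\left(\frac{3(a + v/a) - 1}{2}\right) \right\}.
\]
Equality is attained for every $a$ and every $v \geq 0$. If $a \geq 2$ and $v \leq a(a+1)/3$, the bound equals
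\[
\frac{4v}{(3a-1)(3a-2)}.
\]
\end{thm}

So the answer to the sample problem is $1/14$. For the second question, the bound of Lemma~\ref{lem:huber} holds for every mode as long as it is at most $1/3$.

\begin{thm}\label{thm:markov}
Let $X$ be unimodal on $\{0,1,2,\ldots\}$ with mean $\mu < \infty$, and let $a \geq 2$ be an integer. Then
\[
\prob(X \geq a) \leq \max\left\{ \frac{\mu}{2a-1},\ \frac{2\mu - a + 1}{a+1} \right\}.
\]
The first term is the maximum exactly when $\mu \leq (2a-1)/3$. Equality is attained for every $\mu \in [0,a]$.
\end{thm}

For the third question, an affine map takes any bounded open interval around the mean to $(0,1)$, with the mean in $(0,1/2]$.

\begin{thm}\label{thm:line}
Let $X$ be unimodal on the line with mean $\mu \in (0,1/2]$ and variance $v \in (0,\infty)$. Put $\rho = \mu + v/\mu$, $b = \min\{1, 2\rho\}$, and
\[
G^* = \frac{4}{9} \cdot \frac{4v + (b - 2\mu)^2}{b^2}, \qquad
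H^* = \begin{cases}
1 - 4\mu/(3\rho), & \rho \leq 9/16,\\
1 - 128\mu(9 - 8\rho)/243, & 9/16 \leq \rho \leq 3/4,\\
1 - 8\mu/(9\rho^2), & \rho \geq 3/4.
\end{cases}
\]
Then
\[
\prob(X \leq 0 \text{ or } X \geq 1) \leq \max\{\min\{G^*, 1/3\},\ H^*\},
\]
and equality is attained for every such $\mu$ and $v$.
\end{thm}

Lemma~\ref{lem:gz} is the case $\mu = 1/2$.

Several of the tools are classical. Writing a unimodal law as a mixture of uniforms is Khinchine's idea (see Dharmadhikari and Joag-Dev 1988), and Huber (2021) uses its discrete form. Quadratic test functions go back to Chebyshev and Markov. Shrinking an asymmetric interval and measuring from the new midpoint is a standard proof of the inequality of Selberg (1940), as in (Ion, Klaassen, and van den Heuvel 2022). The additional step here is Lemma~\ref{lem:interp}, which handles the unknown mode by interpolating between two test functions.

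\section{Proof of Theorem 1}\label{sec:main}

In this section an interval $[x,y]$ is a finite set of consecutive integers, and all functions grow at most quadratically. Write $\delta_x$ for the point mass at $x$. The proof has four steps.
\begin{enumerate}
\item[1)] A test function for modes at most $0$ and a test function for the mode $m$ together cover all modes in between.
\item[2)] There are test functions of the second kind that give $G$, and one of the first kind that gives $H$.
\item[3)] These prove the inequality.
\item[4)] Some unimodal law has tail probability at least $G$, and if $H > G$, another has tail probability $H$.
\end{enumerate}

Call $\phi : \mathbb{Z} \to \mathbb{R}$ \emph{safe at $i$} if its sum over every interval containing $i$ is nonnegative. If $\phi$ is safe at $i$, $Z$ is unimodal with mode $i$, and $\phi(Z)$ is integrable, then
\begin{equation}\label{eq:layer}
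\mean[\phi(Z)] = \int_0^1 \sum_{x :\, \prob(Z = x) > s} \phi(x) \, ds \geq 0,
\end{equation}
because each level set is empty or an interval containing $i$.

The following identities are used several times. For constants $t$ and $\Lambda$, let $q(x) = \Lambda - (x+1)(3t - 2x - 1)/6$. Then for $x \geq 0$,
\begin{equation}\label{eq:q}
\sum_{y=1}^{x} (y^2 - ty + \Lambda) = x\,q(x), \qquad q(x-1) - q(x) = \frac{3t - 4x - 1}{6}.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $m \geq 1$ be an integer, and suppose that $e$ and $\phi$ satisfy the following.
\begin{enumerate}
\item[(a)] $e(x) \geq 0$ for $x \leq 0$, and $\sum_{x=1}^n e(x) \geq 0$ for all $n \geq 1$.
\item[(b)] $\phi$ is safe at $m$.
\item[(c)] On $[1,m]$, $e(x) = x^2 - tx + \Lambda$ and $\phi(x) = (m-x)(m-x+\epsilon) + \kappa$, where $\epsilon \in \{0,1\}$ and $\kappa \geq 0$.
\item[(d)] Either $t \geq 2m$, or else $\kappa = 0$ and $t \geq (4m+1)/3$.
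\end{enumerate}
If $Z$ is unimodal with finite variance and a mode $i \leq m$, then $\mean[e(Z)] \geq 0$ or $\mean[\phi(Z)] \geq 0$.
\end{lemma}

\begin{proof}
If $i \leq 0$ then $e$ is safe at $i$, and if $i = m$ then $\phi$ is. So let $1 \leq i < m$. By \eqref{eq:layer} it is enough to find $\theta \geq 0$ such that $e + \theta\phi$ is safe at $i$.

Define $S$ on $\mathbb{Z}$ by $S(0) = 0$ and $S(x) - S(x-1) = e(x)$. By (a), $S(x) \leq 0$ for $x \leq 0$ and $S(x) \geq 0$ for $x \geq 0$. Let $\Phi(x) - \Phi(x-1) = \phi(x)$. Condition (b) says that $\Phi(x) \leq \Phi(y)$ whenever $x < m \leq y$. So the additive constant can be chosen to make $\Phi(x) \leq 0$ for $x < m$ and $\Phi(x) \geq 0$ for $x \geq m$.

Since $\Phi(i) \leq 0$ and $\phi(i) > 0$, the value $\Phi(i-1)$ is negative. Put
\[
\theta = \frac{S(i-1)}{-\Phi(i-1)} \geq 0, \qquad R = S + \theta\Phi.
\]
Then $R(i-1) = 0$. Safety follows once it is shown that $R(x) \leq 0$ for $x < i$ and $R(x) \geq 0$ for $x \geq i$. For $x \leq 0$ and for $x \geq m$ this is clear from the signs of $S$ and $\Phi$.

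Suppose $t \geq 2m$. Then $e$ and $\phi$ are nonincreasing on $[1,m]$, so $R$ is concave on $[0,m]$. Because $R(i-1) = 0 \leq R(m)$, concavity gives $R \geq 0$ on $[i-1,m]$ and $R \leq 0$ on $[0,i-1]$.

Suppose instead that $\kappa = 0$ and $t \geq (4m+1)/3$. Then $\phi(m) = 0$, which forces $\Phi(m-1) = \Phi(m) = 0$. In particular $R(m-1) \geq 0$. For $0 \leq x \leq m-2$ put $u = m - x$. By (c) and \eqref{eq:q},
\[
-\Phi(x) = \frac{u(u-1)(2u - 1 + 3\epsilon)}{6}, \qquad
S(x) = x\left[A + Bu + \frac{u(u-1)}{3}\right],
\]
where $A = q(m) = S(m)/m \geq 0$ and $B = (3t - 4m - 1)/6 \geq 0$. Hence
\[
\frac{S(x)}{-\Phi(x)} = \frac{6x}{2u - 1 + 3\epsilon}\left[\frac{A}{u(u-1)} + \frac{B}{u-1} + \frac{1}{3}\right].
\]
This ratio is nondecreasing in $x$ and equals $\theta$ at $x = i-1$, so $R$ has the required signs.
\end{proof}

From here on, fix $r$, $\mu$, and a possible variance $v$. Let
\[
\rho = \mu + v/\mu = (2\nu+1)/3, \qquad J(x) = \ind(x \leq 0 \text{ or } x \geq r).
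\]
Here $\nu \geq 1$, because $x^2 \geq x$ on the integers. The letter $X$ denotes an integer-valued variable with mean $\mu$ and variance $v$, and $p = \mean[J(X)]$ is its tail probability. Call $k$ \emph{admissible} if $2 \leq k \leq r$ and $\lfloor k/2 \rfloor \leq \nu + 1$. Note that $k = r$ is admissible when $\nu \geq r-1$.

The second step uses the functions
\[
f_k(x) = (x - \lfloor k/2 \rfloor)(x - \lceil k/2 \rceil), \qquad \phi_k = f_k - \lambda_k J,
\]
for which $\mean[\phi_k(X)] = \lambda_k(G_k - p)$. For integers $j, d \geq 1$ define the laws
\[
U_j = \unif([1 - d_j,\, j]), \qquad V_d = \unif([1-d,\, r-1+d]).
\]
The law $V_d$ has mean $r/2$. Its tail probability is $2d/(r-1+2d)$, which is $\pi_r$ when $d = d_{\lfloor r/2 \rfloor}$.

\begin{lemma}\label{lem:center}
Let $2 \leq k \leq r$, $m = \lfloor k/2 \rfloor$, and $m' = \lceil k/2 \rceil$. Then
\begin{equation}\label{eq:lambda}
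\lambda_k = \min_{d \geq 1} \frac{1}{d} \sum_{x = 1-d}^{m} f_k(x),
\end{equation}
and both $d_m$ and $d_{m'}$ attain the minimum. The function $\phi_k$ is safe at $m$ and at $m'$, and $\phi_k(0) \leq 0$. It has mean zero under $\delta_m$, $\delta_{m'}$, $U_m$, and $U_{m'}$, and also under $V_{d_m}$ if $k = r$.
\end{lemma}

\begin{proof}
Let $\beta_j(d) = [(j+d)^3 - (j+d)]/(3d)$. The expression minimized in \eqref{eq:lambda} is $\beta_m(d)$ if $k = 2m+1$, and $[\beta_m(d) + \beta_{m-1}(d)]/2$ if $k = 2m$. Now
\[
\beta_j(d+1) - \beta_j(d) = \frac{(j+d)(j+d+1)(2d+1-j)}{3d(d+1)},
\]
so for each $j \geq 1$ the value $d_j$ minimizes both $\beta_j$ and $\beta_{j-1}$. The minimum of $\beta_j$ is $0$ for $j = 0$, is $(9j^2-1)/4$ for odd $j$, and is $9j^2/4 - 1$ for even $j \geq 2$. This gives \eqref{eq:lambda} and the claim about minimizers.

The function $f_k$ is nonnegative on $\mathbb{Z}$, vanishes at $m$ and $m'$, and is symmetric under $x \mapsto k-x$. The statements about mean zero follow. Each quotient in \eqref{eq:lambda} is at least $f_k(0)$, so $\phi_k(0) \leq 0$.

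For safety, note that $\phi_k(x) \geq f_k(x) - \lambda_k \ind(x \leq 0 \text{ or } x \geq k)$. The right side vanishes at $m$ and $m'$. Its sum over any $[x,m]$ is nonnegative by \eqref{eq:lambda}, and by symmetry so is its sum over any $[m',y]$.
\end{proof}

The test function for $H$ comes from a supporting line of $\psi_r$.

\begin{lemma}\label{lem:edge}
For every integer $n \geq 9r/8$, $\psi_r(n) = c_n$. There are integers $n_1, n_2$ with
\[
1 \leq n_1 \leq \nu < n_2 \leq \max\{\nu, 9r/8\} + 1,
\]
and numbers $t, \Lambda > 0$, such that the line $\ell(y) = [t - (2y+1)/3]/\Lambda$ satisfies $\ell \leq \psi_r$, $\ell(\nu) = \psi_r(\nu)$, and $\ell(n_j) = c_{n_j}$ for $j = 1,2$. The function
\[
e(x) = x(x-t) + \Lambda(1 - J(x))
\]
satisfies condition (a) of Lemma~\ref{lem:interp}, and $\mean[e(X)] = \Lambda(H - p)$. Moreover:
\begin{enumerate}
\item[(i)] If $n_2 \geq r$, in particular if $\nu \geq r-1$, then $t \geq n_2 \geq r$ and $n_1 \geq \lfloor r/2 \rfloor$.
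\item[(ii)] If $k$ is admissible and $m = \lfloor k/2 \rfloor$, then $t \geq (4m+1)/3$ and $n_1 \geq m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $t$, any $\Lambda > 0$, and $n \geq 1$,
\begin{equation}\label{eq:S}
S(n) := \sum_{x=1}^n e(x) = \Lambda\min\{n, r-1\} - \sum_{x=1}^n x(t-x) = \frac{\Lambda n(n+1)}{2}\,[c_n - \ell(n)].
\end{equation}
First take an integer $t \geq 9r/8$ and $\Lambda = (t^3 - t)/[6(r-1)]$. The sum $\sum_{x=1}^n x(t-x)$ is at most $(t^3-t)/6$, with equality at $n = t$. So $S(n) \geq 0$ for $n \geq r-1$, and $S(t) = 0$. For $n < r-1$, \eqref{eq:q} gives $S(n)/n = q(n) \geq \Lambda - (3t+1)^2/48$. This is nonnegative because
\[
(r-1)(3t+1)^2 \leq \left(\tfrac{8}{9}t - 1\right)(3t+1)^2 = 8t^3 - \tfrac{11}{3}t^2 - \tfrac{46}{9}t - 1 \leq 8(t^3 - t).
\]
By \eqref{eq:S}, a line through $(t,c_t)$ lies on or below all the points $(n,c_n)$. Hence $\psi_r(t) = c_t$.

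Also $\psi_r(1) = c_1$. So there are consecutive members $n_1 \leq \nu < n_2$ of the set $\{n : \psi_r(n) = c_n\}$, and $n_2$ obeys the stated bound. Between them $\psi_r$ agrees with a line $\ell \leq \psi_r$. The $c_n$ are positive and strictly decreasing, so $\ell$ has the stated form with $t, \Lambda > 0$. Use these $t$ and $\Lambda$ from now on. Condition (a) follows from $t > 0$ and \eqref{eq:S}, which also gives $S(n_1) = S(n_2) = 0$. Further,
\[
\mean[e(X)] = \mu(\rho - t) + \Lambda(1-p) = \Lambda[1 - \mu\ell(\nu) - p] = \Lambda(H-p).
\]

For (i), $n_2(n_2 - t) = e(n_2) = -S(n_2-1) \leq 0$, so $t \geq n_2$. Let $m = \lfloor r/2 \rfloor$. By \eqref{eq:q}, $q$ is strictly decreasing on $[0,m]$, and $q(m) = S(m)/m \geq 0$. So $S(x) > 0$ for $1 \leq x < m$, and $n_1 \geq m$.

For (ii), if $n_2 \geq r$ then $t \geq 2m \geq (4m+1)/3$. If $n_2 < r$ then $q(n_2 - 1) \geq 0 = q(n_2)$, so $t \geq (4n_2+1)/3$ by \eqref{eq:q}. Here $n_2 \geq m$, since $n_2 > \nu \geq m-1$. In both cases $q$ is strictly decreasing on $[0,m-1]$ and $q(m-1) \geq q(m) \geq 0$. So $S(x) > 0$ for $1 \leq x < m-1$, and $n_1 \geq m-1$.
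\end{proof}

Expanding $f_r$ gives another form of $e$:
\begin{equation}\label{eq:e}
e(x) = f_r(x) - f_r(0) - (t-r)x + \Lambda(1 - J(x)).
\end{equation}
One more test function is needed when the variance is large.

\begin{lemma}\label{lem:large}
Suppose $\nu \geq r-1$ and $G_r > \pi_r$. There are $\kappa \geq 0$ and $L > 0$ such that $\phi = f_r + \kappa - LJ$ is safe at $\lfloor r/2 \rfloor$, $\phi(0) < 0$, and
\[
g := \frac{\lambda_r G_r + \kappa}{L} \leq H.
\]
For this function, $\mean[\phi(X)] = L(g-p)$.
\end{lemma}

\begin{proof}
Let $m = \lfloor r/2 \rfloor$. The mean of $f_r$ under $V_d$ is $\lambda_r\pi_r$ for $d = d_m$, and tends to infinity with $d$. So for some $d \geq d_m$ there is a variable $Y$, whose law is a mixture of $V_d$ and $V_{d+1}$, with $\mean[f_r(Y)] = \lambda_r G_r$. Define
\[
L = \frac{1}{r-1} \sum_{x=1-d}^{r-1+d} [f_r(-d) - f_r(x)], \qquad \kappa = L - f_r(-d).
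\]
The terms of the sum are positive. Keeping only those in the support of $V_{d_m}$ gives
\[
(r-1)L \geq (r - 1 + 2d_m) f_r(-d) - 2d_m\lambda_r.
\]
Comparing $d_m$ with $d_m + 1$ in \eqref{eq:lambda} shows that $\lambda_r \leq f_r(-d_m) \leq f_r(-d)$. Hence $L \geq f_r(-d) > 0$ and $\kappa \geq 0$.

The function $\phi$ is symmetric under $x \mapsto r-x$, is nonnegative on $[1,r-1]$, and sums to zero over $[1-d, r-1+d]$. For $x \leq 0$ it equals $f_r(x) - f_r(-d)$. This is negative on $[1-d,0]$, zero at $-d$, and positive beyond. So the sum of $\phi$ over any symmetric interval $[x,r-x]$ is nonnegative. Its sum over an interval $[x,y]$ containing $m$ is the average of its sums over $[x,r-x]$ and $[r-y,y]$, where the latter may be empty. Thus $\phi$ is safe at $m$.

Since $\phi$ has mean zero under $V_d$ and $V_{d+1}$, it follows that $\mean[J(Y)] = g$. The variable $Y$ is unimodal with mode $0$, and $e$ is safe at $0$. By \eqref{eq:e}, together with $t \geq r$ and $\mu \leq r/2$,
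\begin{align*}
0 \leq \mean[e(Y)] &= \lambda_r G_r - f_r(0) - (t-r)r/2 + \Lambda(1-g) \\
&\leq \lambda_r G_r - f_r(0) - (t-r)\mu + \Lambda(1-g) \\
&= \mu(\rho - t) + \Lambda(1-g) = \Lambda(H-g).
\end{align*}
The formula for $\mean[\phi(X)]$ follows from $\mean[f_r(X)] = \lambda_r G_r$.
\end{proof}

The third step puts the test functions together.

\begin{lemma}\label{lem:upper}
If $X$ is unimodal, then $p \leq \max\{G,H\}$.
\end{lemma}

\begin{proof}
Assume $p > H$, so that $\mean[e(X)] < 0$. It must be shown that $p \leq G$.

First let $\nu \geq r-1$, and put $m = \lfloor r/2 \rfloor$. Then $t \geq r \geq 2m$, and \eqref{eq:e} gives
\[
\mean[e(r-X)] = \mean[e(X)] - (t-r)(r - 2\mu) < 0.
\]
One of $X$ and $r-X$ has a mode at most $m$. Apply Lemma~\ref{lem:interp} to that variable, with $e$ and $\phi_r$. Since $\phi_r(r-x) = \phi_r(x)$, the result is $\mean[\phi_r(X)] \geq 0$, that is, $p \leq G_r$. If $G_r > \pi_r$, the same argument with the function of Lemma~\ref{lem:large} gives $p \leq g \leq H$, a contradiction. So $p \leq G_r = G$.

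Now let $\nu < r-1$. Take any admissible $k$, with $m = \lfloor k/2 \rfloor$ and $m' = \lceil k/2 \rceil$. If $X$ has a mode at most $m$, then Lemma~\ref{lem:interp} applies to $e$ and $\phi_k$ by Lemma~\ref{lem:edge}(ii), and gives $p \leq G_k$.

Otherwise $Z = r - X$ has a mode at most $\tilde m = r - m' \geq 1$. Let
\[
\tilde\phi(z) = \phi_k(r-z), \qquad \tilde e(z) = (z-r)\left(z - \frac{r+1}{3}\right).
\]
Then $\tilde\phi$ is safe at $\tilde m$, and equals $(\tilde m - z)(\tilde m - z + m' - m)$ on $[1,\tilde m]$. The function $\tilde e$ is positive for $z \leq 0$, and
\[
\sum_{z=1}^n \tilde e(z) = \frac{n(n-r)(n-r+1)}{3} \geq 0.
\]
The coefficient of $-z$ in $\tilde e$ is $(4r+1)/3 \geq (4\tilde m + 1)/3$. So Lemma~\ref{lem:interp} applies to $\tilde e$ and $\tilde\phi$. Because
\[
\mean[\tilde e(Z)] = \mean\left[X\left(X - \frac{2r-1}{3}\right)\right] = \frac{2\mu}{3}(\nu - r + 1) < 0,
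\]
it gives $\mean[\phi_k(X)] \geq 0$. Again $p \leq G_k$.
\end{proof}

The last step is to construct the laws that give equality.

\begin{lemma}\label{lem:G}
There is a unimodal $X$ with mean $\mu$, variance $v$, and $p \geq G$.
\end{lemma}

\begin{proof}
The plan is to build a continuous path of unimodal laws with mean $\mu$ whose variance runs from its least possible value to infinity.

For real $\tau \in [1,r/2]$, let $D_\tau$ be the mixture of $\delta_{\lfloor\tau\rfloor}$ and $\delta_{\lceil\tau\rceil}$ with mean $\tau$. Let $Q_\tau$ be the mixture of $U_{\lfloor\tau\rfloor}$ and $U_{\lceil\tau\rceil}$ with the same weights. The mean of $U_j$ is $(j + 1 - d_j)/2$, which is strictly between $0$ and $j$. So the mean of $Q_\tau$ is strictly between $0$ and $\tau$. Put $d = d_{\lfloor r/2 \rfloor}$.

Suppose $\mu < r/2$, and move a pair of laws $(D,Q)$ through three stages.
\begin{enumerate}
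\item $(D,Q) = (D_\tau, Q_\tau)$, where $\tau$ runs from $\max\{1,\mu\}$ to $r/2$. Here set $k = \lfloor\tau\rfloor + \lceil\tau\rceil$, so $2 \leq k \leq r$.
\item $D = D_{r/2}$, and $Q$ moves linearly from $Q_{r/2}$ to $V_d$. Here set $k = r$.
\item $D = D_{r/2}$, and $Q$ moves linearly from $V_d$ to $V_{d+1}$, then to $V_{d+2}$, and so on.
\end{enumerate}
If the mean of $Q$ is at most $\mu$, let $M$ be the mixture of $Q$ and $D$ with mean $\mu$. Otherwise let $M$ be the mixture of $Q$ and $\delta_0$ with mean $\mu$. In the remaining case $\mu = r/2$, replace the first two stages by letting $M$ move linearly from $D_{r/2}$ to $V_d$, with $k = r$, and take $M = Q$ in the third.

The variance of $M$ changes continuously and tends to infinity. At the start $M$ is supported on $\{\lfloor\mu\rfloor, \lceil\mu\rceil\}$ and has the least possible variance. So at some point the variance is $v$. Let $X$ have that law, and in the first two stages write $m = \lfloor k/2 \rfloor$ and $m' = \lceil k/2 \rceil$.

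A mixture of $Q$ and $\delta_0$ is a mixture of uniforms on intervals containing $0$, so it is unimodal. In the first two stages, a mixture of $Q$ and $D$ has a density that is nondecreasing up to $m$ and nonincreasing from $m'$ on. Since $m' \leq m+1$, it too is unimodal. So $X$ is unimodal.

To locate $\nu$, let $h_n(x) = x(x - (2n+1)/3)$ for $n \geq 0$. Then $h_n(x) \geq 0$ for $x \leq 0$ and for $x > n$, and
\[
\sum_{x=1}^y h_n(x) = \frac{y(y+1)(y-n)}{3}, \qquad \mean[h_n(X)] = \frac{2\mu}{3}(\nu - n).
\]
In particular $h_n$ has nonnegative sum over every interval containing $[0,n]$.

In the third stage, $n = r$ shows that $\nu \geq r$. Each component of $M$ has tail probability at least $\pi_r$, so $p \geq \pi_r \geq G$.

In the first two stages, $M$ is a mixture of $\delta_0$, $\delta_m$, $\delta_{m'}$, $U_m$, $U_{m'}$, and (only if $k = r$) $V_d$. Lemma~\ref{lem:center} gives $\mean[\phi_k(X)] \leq 0$, so $p \geq G_k$. Taking $n = m-1$ shows that $\nu \geq m-1$, so $k$ is admissible. This gives $G_k \geq G$ if $k = r$ or $\nu < r-1$.

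It remains to check that $k < r$ forces $\nu < r-1$. With $s = j + d_j - 1$,
\[
\sum_{x = 1-d_j}^{j} x(j-x) = \frac{s(s+1)(j + 1 - 2d_j)}{6} \geq 0.
\]
Since $U_j$ has positive mean, $x(m'-x)$ has nonnegative mean under every component of $M$ when $k < r$. Hence $\rho \leq m' \leq r/2$. As $r \geq 3$, this gives $\nu \leq 3r/4 - 1/2 < r-1$.
\end{proof}

\begin{lemma}\label{lem:H}
If $H > G$, there is a unimodal $X$ on $[0,n_2]$ with mean $\mu$, variance $v$, and $p = H$. If $\nu \leq 2\mu$, then $H \leq G_k$ for every admissible $k$.
\end{lemma}

\begin{proof}
Write $\nu = \alpha_1 n_1 + \alpha_2 n_2$ as a convex combination. Put $\omega_j = 2\mu\alpha_j/n_j$ for $j = 1,2$, and $\omega_0 = 1 - \omega_1 - \omega_2$. Consider the signed measure of total mass one
\[
P = \omega_0\delta_0 + \omega_1\unif([0,n_1]) + \omega_2\unif([0,n_2]).
\]
Its first moment is $\sum_j \omega_j n_j/2 = \mu$, and its second moment is $\sum_j \omega_j n_j(2n_j+1)/6 = \mu\rho = \mu^2 + v$. It gives $[1,r-1]$ the mass $\mu\sum_j \alpha_j c_{n_j} = \mu\psi_r(\nu)$, so $\int J \, dP = H$. If $\omega_0 \geq 0$, then $P$ is a unimodal law with tail probability $H$.

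Suppose $\omega_0 \leq 0$, and let $k$ be admissible with $m = \lfloor k/2 \rfloor$. The function $\phi_k$ is safe at $m$ and vanishes there, and $n_1 \geq m-1$. So its sums over $[0,n_1]$ and $[0,n_2]$ are nonnegative. Therefore
\[
\lambda_k(G_k - H) = \int \phi_k \, dP \geq \omega_0\phi_k(0) \geq 0.
\]
Jensen's inequality gives $\omega_1 + \omega_2 \geq 2\mu/\nu$, so this proves the second claim.

For the first claim it suffices to show that $\omega_0 < 0$ implies $H \leq G$. The last display does so unless $\nu \geq r-1$ and $G_r > \pi_r$. In that case take $\phi$ from Lemma~\ref{lem:large}. Since $n_1 \geq \lfloor r/2 \rfloor$,
\[
L(g - H) = \int \phi \, dP \geq \omega_0\phi(0) > 0.
\]
This contradicts $g \leq H$, so that case does not occur.
\end{proof}

Lemmas~\ref{lem:upper}, \ref{lem:G}, and \ref{lem:H} together give Theorem~\ref{thm:main}.

For the one-sided problem, fix $\mu > 0$ and $v$, and take any integer $r > 2\nu + 3$. Then $\mu \leq \rho \leq r/2$, $\nu < r-1$, and every admissible $k$ is less than $r$. Also $n_2 < r$ by Lemma~\ref{lem:edge}(i). So the laws of Lemmas~\ref{lem:G} and \ref{lem:H} put no mass at or above $r$, and $\max\{G,H\}$ is the tight bound on $\prob(X \leq 0)$. In this case $\psi_r(\nu)$ is found by linear interpolation of $2/(n+1)$.

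Huber's running example is $\prob(Y \geq 9) = 2/11$ for $Y$ uniform on $\{0,\ldots,10\}$, where Lemma~\ref{lem:huber} gives $5/17 = 0.294\ldots$. For $X = 9 - Y$ the parameters are $\mu = 4$, $v = 10$, and $\nu = 37/4$. Then $G \leq G_{13} = 1/5$ and $H = 12/55$. So unimodality and two moments give the bound $12/55 = 0.218\ldots$.

\section{Proof of Theorem 2}

\begin{proof}
Let $T$ be the stated bound, and use the notation of Section~\ref{sec:main} with $r = 2a$ and $\mu = a$. Then $G_r = v/\lambda_r$ and $T = \max\{\min\{G_r,\pi_r\}, H\}$. The value $k = r$ is admissible because $\nu \geq a$, so $G \leq G_r$. Also, $\nu \leq 2a$ exactly when $v \leq a(a+1)/3$.

If $v > a(a+1)/3$, then $T = \max\{G,H\}$ by the definition of $G$.

Suppose $v \leq a(a+1)/3$. The variance of $V_1$ is $a(a+1)/3$, and this is at most the variance $\lambda_r\pi_r$ of $V_{d_a}$. Hence $G_r \leq \pi_r$, and some mixture of $\delta_a$ and $V_{d_a}$ has variance $v$ and tail probability $G_r$. Theorem~\ref{thm:main} then gives $G_r \leq \max\{G,H\}$, while Lemma~\ref{lem:H} gives $H \leq G_r$. Therefore
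\[
T = \max\{G,H\} = v/\lambda_{2a},
\]
which proves the last claim of the theorem.

If $\mean[X]$ is an integer, translate it to $a$. Theorem~\ref{thm:main} now gives the bound $T$, and shows that it is attained for every $v \geq 0$.

If $\mean[X]$ is not an integer, translate and possibly reflect $X$ so that its mean is $\mu' \in (a, a + 1/2]$. The event in question becomes $\{X \leq 0 \text{ or } X \geq 2a+1\}$. Let primes mark the quantities of Theorem~\ref{thm:main} for $r' = 2a+1$, $\mu'$, and $v$. It must be shown that $G' \leq T$ and $H' \leq T$. The value $k = r'$ is admissible, so
\[
G' \leq G'_{r'} = \frac{v + (\mu' - a)(\mu' - a - 1)}{\lambda_{2a+1}} \leq \frac{v}{\lambda_{2a}}.
\]
If $v \leq a(a+1)/3$, the right side is $T$. In this case $\nu' \leq 2\mu'$, so Lemma~\ref{lem:H} gives $H' \leq G'_{r'} \leq T$ as well.

Now let $v > a(a+1)/3$. The function $y + a(a+1)/(3y)$ is increasing for $y \geq a$, so $\mu' + v/\mu' \geq (4a+1)/3$. Thus $\nu' \geq r' - 1$ and $G' \leq \pi_{2a+1} \leq \pi_{2a}$, which gives $G' \leq T$.

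Finally, take $t$, $\Lambda$, and $\ell$ from Lemma~\ref{lem:edge} for the unprimed problem. Since $\nu > 2a$, part (i) gives $t \geq n_2 \geq 2a+1 > a + \mu'$. Because $\psi_{2a+1} \geq \psi_{2a} \geq \ell$,
\[
1 - H' \geq \mu'\ell(\nu') = \frac{\mu'(t - \mu') - v}{\Lambda} \geq \frac{a(t-a) - v}{\Lambda} = 1 - H.
\]
So $H' \leq H \leq T$.
\end{proof}

\section{Proof of Theorem 3}

The same interpolation works here with linear test functions.

\begin{proof}
For $x \geq 0$ let
\[
\xi(x) = x - (2a-1)\ind(x \geq a), \qquad \eta(x) = 2x - a + 1 - (a+1)\ind(x \geq a).
\]
The inequality says that $\mean[\xi(X)] \geq 0$ or $\mean[\eta(X)] \geq 0$. Only intervals of nonnegative integers occur in \eqref{eq:layer}.

Let $A(x) = \sum_{y=0}^x \xi(y)$ and $B(x) = \sum_{y=0}^x \eta(y)$. For $-1 \leq x \leq a-1$,
\[
A(x) = x(x+1)/2, \qquad B(x) = -(x+1)(a-1-x) \leq 0.
\]
For $x \geq a-1$, $A(x) = (x - 2a + 1)(x - 2a + 2)/2 \geq 0$, while $B$ is nonnegative and nondecreasing.

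Let $i$ be a mode of $X$. If $i \geq a-1$, then $\eta$ has nonnegative sum over every interval containing $i$, so $\mean[\eta(X)] \geq 0$. If $i \leq a-2$, put $\theta = i/[2(a-1-i)] \geq 0$. For $-1 \leq x \leq a-1$,
\[
A(x) + \theta B(x) = (x+1)(1/2 + \theta)(x - i).
\]
So $A + \theta B$ is nonpositive for $-1 \leq x < i$ and nonnegative for all $x \geq i$. By \eqref{eq:layer}, $\mean[\xi(X)] + \theta\,\mean[\eta(X)] \geq 0$, and the inequality follows.

The two terms of the bound are equal at $\mu = (2a-1)/3$, and the second has the larger slope. For $\mu \leq (2a-1)/3$, a mixture of $\delta_0$ and $\unif(\{0,\ldots,2a-1\})$ attains the first term, as in (Huber 2021). For $(2a-1)/3 \leq \mu \leq a$, note that $\mu \geq a/2$. So a mixture of $\unif(\{0,\ldots,a\})$ and $\delta_a$ has mean $\mu$, and it attains the second term.
\end{proof}

\section{Proof of Theorem 4}

Write $T^*$ for the bound in Theorem~\ref{thm:line}. It is the limit of the discrete bounds as the lattice becomes fine.

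\begin{lemma}\label{lem:limit}
In Theorem~\ref{thm:main} take $r = N$, mean $\mu_N \leq N/2$, and variance $v_N$. If $\mu_N/N \to \mu > 0$ and $v_N/N^2 \to v > 0$, then $\max\{G,H\} \to T^*$.
\end{lemma}

\begin{proof}
Here $\nu/N \to 3\rho/2$. Let $c(y) = \min\{2/y, 2/y^2\}$ for $y > 0$. The line $128/27 - 2048y/729$ is tangent to $2/y$ at $27/32$ and to $2/y^2$ at $9/8$. So the greatest convex minorant $\psi^*$ of $c$ equals this line between those two points, and equals $c$ elsewhere. Substitution gives $H^* = 1 - \mu\psi^*(3\rho/2)$.

For every $n \geq 1$, $Nc_n \geq (1 - 1/N)\,c((n+1)/N)$. Therefore
\[
N\psi_N(\nu) \geq (1 - 1/N)\,\psi^*((\nu+1)/N).
\]
For the other direction, $Nc_n \to c(y)$ whenever $n/N \to y > 0$. If $27/32 < 3\rho/2 < 9/8$, bound $\psi_N(\nu)$ above by the chord joining the points $(n,c_n)$ with $n = \lfloor 27N/32 \rfloor$ and $n = \lfloor 9N/8 \rfloor$. Otherwise use $n = \lfloor\nu\rfloor$ and $n = \lfloor\nu\rfloor + 1$. It follows that $N\psi_N(\nu) \to \psi^*(3\rho/2)$, so $H \to H^*$.

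Next, $\pi_N \to 1/3$, and $\lambda_k/k^2 \to 9/16$ as $k \to \infty$. So $G_k \to \infty$ if $k/N \to 0$, while if $k/N \to y > 0$, then
\[
G_k \to \frac{4}{9}\cdot\frac{4v + (y - 2\mu)^2}{y^2} = \frac{4}{9}\left(1 - \frac{4\mu}{y} + \frac{4\mu\rho}{y^2}\right).
\]
This function decreases for $y \leq 2\rho$ and increases afterwards. The positive limits of $k/N$ for admissible $k$ fill $(0, \min\{1,3\rho\}]$. Hence $G \to G^*$ along any subsequence with $\nu < N-1$, and such a subsequence can exist only if $\rho \leq 2/3$. Along any subsequence with $\nu \geq N-1$, necessarily $\rho \geq 2/3$ and $b = 1$, so $G \to \min\{G^*, 1/3\}$.

It remains to see that $\max\{G^*,H^*\} = T^*$ when $\rho \leq 2/3$. For $\rho \leq 1/2$, $G^* = (4/9)(1 - \mu/\rho)$. For $1/2 \leq \rho \leq 2/3$, $G^* = (4/9)(1 - 4\mu(1-\rho))$ and $\rho(1-\rho) \geq 2/9$. In both cases
\[
G^* \leq \frac{4}{9}\left(1 - \frac{8\mu}{9\rho}\right).
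\]
So $G^* > 1/3$ implies $\mu/\rho < 9/32$, and then $H^* \geq 1 - 4\mu/(3\rho) > 5/8 > G^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $X_N = \lfloor NX \rfloor$. The probabilities of the cells $[j/N, (j+1)/N)$ are nondecreasing to the left of the cell containing the mode, and nonincreasing to its right. That cell has at least as much probability as the smaller of its two neighbors. So $X_N$ is unimodal. Its mean is at most $N/2$, and its moments satisfy the conditions of Lemma~\ref{lem:limit}. Hence
\[
\prob(X \leq 0 \text{ or } X \geq 1) \leq \limsup_{N \to \infty} \prob(X_N \leq 0 \text{ or } X_N \geq N) \leq T^*.
\]

For equality, take $N$ large, and let $Y_N$ be the variable from Lemma~\ref{lem:G} or Lemma~\ref{lem:H} that attains the bound for $r = N$, mean $N\mu$, and variance $N^2v$. The variables $Y_N/N$ are uniformly bounded. For Lemma~\ref{lem:H} this follows from the bound on $n_2$, and for the first two stages of Lemma~\ref{lem:G} it is immediate. In the third stage $Q$ has the fixed weight $2\mu$, so its second moment is $O(N^2)$. As $Q$ is a mixture of two consecutive $V_d$, this forces $d = O(N)$.

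So a subsequence of $Y_N/N$ converges weakly to a variable $Y$ with mean $\mu$ and variance $v$. Adding to $Y_N/N$ an independent continuous uniform on $[-1/(2N), 1/(2N)]$ makes it unimodal on the line and does not change the limit. Weak limits of laws that are unimodal on the line are unimodal on the line (Dharmadhikari and Joag-Dev 1988, Chapter 1), so $Y$ is. The complement of $(0,1)$ is closed, and the portmanteau theorem with Lemma~\ref{lem:limit} gives $\prob(Y \leq 0 \text{ or } Y \geq 1) \geq T^*$.
\end{proof}

\section*{References}

Dharmadhikari, S., and K. Joag-Dev. 1988. \emph{Unimodality, Convexity, and Applications}. Academic Press.

Grechuk, B., and M. Zabarankin. 2026. ``Sharp Chebyshev Inequalities for Log-Concave Densities and Distribution Functions.'' arXiv:2612.03524.

Huber, M. 2021. ``Tail Inequalities for Restricted Classes of Discrete Random Variables.'' arXiv:2101.03452.

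Ion, R. A., C. A. J. Klaassen, and E. R. van den Heuvel. 2022. ``Sharp Inequalities of Bienaym\'e-Chebyshev and Gau\ss{} Type for Possibly Asymmetric Intervals Around the Mean.'' arXiv:2208.08813.

Mercadier, M., and F. Strobel. 2021. ``A One-Sided Vysochanskii-Petunin Inequality with Financial Applications.'' \emph{European Journal of Operational Research} 295 (1): 374--77.

Pukelsheim, F. 1994. ``The Three Sigma Rule.'' \emph{The American Statistician} 48 (2): 88--91.

Selberg, H. L. 1940. ``Zwei Ungleichungen zur Erg\"anzung des Tchebycheffschen Lemmas.'' \emph{Skandinavisk Aktuarietidskrift} 23: 121--25.

Subasi, E., M. Subasi, and A. Pr\'ekopa. 2009. ``Discrete Moment Problems with Distributions Known to Be Unimodal.'' \emph{Mathematical Inequalities and Applications} 12 (3): 587--610.

Vysochanskii, D. F., and Y. I. Petunin. 1980. ``Justification of the $3\sigma$ Rule for Unimodal Distributions.'' \emph{Theory of Probability and Mathematical Statistics} 21: 25--36.

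\end{document}
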